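# Analysis of the Variational Free Energy of Latent Dirichlet Allocation: A Short Proof, with Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakajima et al. (2014) stated the leading term of the variational Bayesian (VB) free energy of latent Dirichlet allocation in four asymptotic limits. We give a short derivation from one identity, which splits the free energy into an empirical entropy, a conditional mutual information and an explicit penalty. The theorem is false as printed, so we prove a corrected version, for documents of comparable lengths. With a fixed vocabulary and a fixed number of documents, the formula holds with its $O_p(1)$ error, provided that topics and words are counted on a logarithmic scale. With many documents it needs a misfit term, which is negligible if the documents' word distributions are i.i.d. and strictly positive. With a vocabulary proportional to the document length, the stated leading terms are absent. We show that each correction is needed. The identity also yields the published sparsity thresholds for fixed corpus size as a test of topic splitting, although this test need not describe the global minimizer.

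## 1 Introduction

Latent Dirichlet allocation (LDA) [2] is often trained by VB learning, whose ability to switch off redundant topics depends on the Dirichlet hyperparameters. Such transitions were found for mixture models by Watanabe and Watanabe [3] and were refined in [4, 5]. For LDA, Hayashi [6] obtained the asymptotics of exact Bayesian learning. The closest work to ours is that of Nakajima, Sato, Sugiyama, Watanabe and Kobayashi [1]. Their main result, Theorem 1, expands the VB free energy in four limits. Their Theorem 2 compares the resulting sparsity thresholds with those of partially Bayesian and maximum a posteriori (MAP) learning. We know of no other proof of these results.

The argument of [1] eliminates the topic assignments. It then needs stationarity conditions, posterior variances and expansions of the digamma function, and it is repeated for each learning method. In this paper, we eliminate the parameters instead. What remains is a nonnegative term that vanishes on exact factorizations, plus a sum of logarithms. Each limit follows by comparing the minimizer with one or two competitors, and the four methods differ only in constants.

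Theorem 1 of [1] cannot be proved as printed. Section 3.4 lists the changes we make and why they are necessary.

Several ingredients are borrowed. Eliminating conjugate parameters is the collapsed bound of [7, 8], and applying Stirling's formula to expected counts follows [3]. The description of a factorization by a three-way array, with its Pythagorean identity, is due to Finesso and Spreij [9]. Logarithmic counts appear for mixtures in [5]. Comparing minima at two scales is a familiar device from the calculus of variations. Our only nonelementary tool is Wilkie's theorem [10], used once to show that a function is eventually monotone.

## 2 Formulation

### 2.1 Latent Dirichlet Allocation

There are $M$ documents and a vocabulary of $L\ge2$ words. Document $m$ has length $N_m\in[N,KN]$, where $K$ is fixed. Its words are drawn independently from the $m$th column of a true $L\times M$ matrix $U^*$, and word $l$ occurs in it $n_{lm}$ times. We write
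$$S=-\sum_{l,m} n_{lm}\log U^*_{lm}$$
for the negative log-likelihood of the truth.

As in [1], the model has $H=\min(L,M)$ topics and word distributions $B\Theta^\top$. The rows of $\Theta\in\mathbb R^{M\times H}$ and the columns of $B\in\mathbb R^{L\times H}$ are probability vectors. They have independent symmetric Dirichlet priors with fixed parameters $\alpha>0$ and $\eta>0$, respectively.

### 2.2 Variational Bayesian, Partially Bayesian and MAP Learning

Let $w$ denote the words and $z$ their topics. The VB free energy is
$$F=\min_{q=q(\Theta,B)q(z)}\Big\langle\log\frac{q(\Theta,B)\,q(z)}{p(w,z,\Theta,B)}\Big\rangle_q .$$
PBA learning replaces the distribution of $B$ by a point estimate, PBB learning does so for $\Theta$, and MAP learning does so for both. The infinite entropy constant of a point mass is dropped. A point-estimated factor must have hyperparameter at least $1$, since otherwise the objective is unbounded below. We define
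$$a_k=\begin{cases}k\alpha-\frac12&\Theta\text{ integrated},\\ k(\alpha-1)&\Theta\text{ point-estimated},\end{cases}\qquad
b_k=\begin{cases}k\eta-\frac12&B\text{ integrated},\\ k(\eta-1)&B\text{ point-estimated}.\end{cases}$$

Given $q(\Theta,B)$, the optimal $q(z)$ is a product over word occurrences, with factors depending only on $(l,m)$. It is therefore described by an *allocation*: an array $x_{lmh}\ge0$ of expected counts with $x_{lm\cdot}=n_{lm}$. A dot denotes summation over an index.

Let $F(x)$ be the objective minimized over $q(\Theta,B)$, and let $\hat x$ be a global minimizer, so that $F=F(\hat x)$. The estimates are
$$\hat\Theta_{mh}=\frac{\hat x_{\cdot mh}+\sigma}{N_m+H\sigma},\qquad \hat B_{lh}=\frac{\hat x_{l\cdot h}+\tau}{\hat x_{\cdot\cdot h}+L\tau},\qquad \hat U=\hat B\hat\Theta^\top. \tag{1}$$
Here $\sigma=\alpha$ and $\tau=\eta$, each reduced by $1$ for a point-estimated factor. A column of $\hat B$ with zero denominator is an arbitrary probability vector.

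## 3 Theoretical Analysis

### 3.1 Explicit Form of the Free Energy

With $0\log0=0$, put $S_0=-\sum_{l,m} n_{lm}\log(n_{lm}/N_m)$ and
$$I(x)=\sum_{l,m,h}x_{lmh}\log\frac{x_{lmh}\,x_{\cdot\cdot h}}{x_{\cdot mh}\,x_{l\cdot h}},$$
$$P(x)=\sum_h\Big\{b_L\log(1+x_{\cdot\cdot h})-a_1\sum_m\log(1+x_{\cdot mh})-b_1\sum_l\log(1+x_{l\cdot h})\Big\}.$$
Up to normalization, $I$ is the mutual information between word and document given the topic. It vanishes at the allocation $x^0$ that gives each word its own topic (if $H=L$) or each document its own topic (otherwise).

The following lemma is proved in Appendix A.

**Lemma 1.** *If $L$ is fixed, then for all four methods, uniformly in the data and in $x$,*
$$F(x)=S_0+Ma_H\log N+I(x)+P(x)+O(M). \tag{2}$$
*For VB learning and arbitrary $L$, we have $F(x)\le S_0+I(x)+O(MN+ML)$.*

Define
$$\chi^2(U)=\sum_{l,m}\frac{(n_{lm}-N_mU_{lm})^2}{N_mU_{lm}},\qquad \chi^2=\chi^2(U^*),$$
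with $0/0=0$. The inequality $\log t\le t-1$ and the binomial variance give
$$0\le S-S_0\le\chi^2,\qquad \mathbb E\chi^2\le LM. \tag{3}$$
The *allocation of* $(B,\Theta)$ is $x_{lmh}=n_{lm}B_{lh}\Theta_{mh}/(B\Theta^\top)_{lm}$. We call $\hat I=I(\hat x)$ the *misfit*. Appendix B proves three properties of $I$.

**Lemma 2.** *The function $I$ is nonnegative, and the following hold.*

*(a) The allocation $x$ of $(B,\Theta)$ satisfies $I(x)\le\chi^2(B\Theta^\top)$.*

*(b) If $L$ is fixed, then $N\|\hat U-U^*\|_{\mathrm{Fro}}^2\le C(\hat I+\chi^2+M)$ for a constant $C$.*

*(c) Let $x\ge0$ be any array, and let $x'_{lmh}=v_m\rho_{lm}x_{lmh}$ with $0<v_m\le v$ and $0<\rho_{lm}<2$. Then*
$$I(x')\le2v\Big\{I(x)+\sum_{l,m}x_{lm\cdot}(\rho_{lm}-1)^2\Big\}.$$

### 3.2 Asymptotic Analysis of the Free Energy

With $\ell(y)=\log(1+y)/\log N$, we count the topics in use, the documents containing topic $h$, and the words of topic $h$ by
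$$\hat H=\sum_h\ell(\hat x_{\cdot\cdot h}),\qquad \hat M^{(h)}=\sum_m\ell(\hat x_{\cdot mh}),\qquad \hat L^{(h)}=\sum_l\ell(\hat x_{l\cdot h}).$$
A bounded marginal contributes $O(1/\log N)$, and one of order $N$ contributes $1+O(1/\log N)$. When only these two orders occur, as [1] tacitly assumes, our counts can be replaced by the integer counts of [1] within the errors below.

Fix $\varepsilon>0$, and let $\hat J$ be the number of entries with $|\hat U_{lm}-U^*_{lm}|>\varepsilon$. For a growing number of documents we will also consider the following condition.

**(P)** The columns of $U^*$ are drawn independently from a fixed law $\mu$ on strictly positive probability vectors.

Condition (P) holds, for example, under the LDA generative process with a fixed topic matrix that has no zero row. Our main result is proved in Appendix C.

**Theorem 1.** *Parts (i) and (ii) hold for all four methods. Parts (iii) and (iv) concern VB learning.*

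*(i) Let $N\to\infty$ with $L$, $M$ and $U^*$ fixed. Then $\hat U=U^*+O_p(N^{-1/2})$, so $\hat J=0$ with probability tending to one, and*
$$F=S+\Big\{Ma_H+\hat Hb_L-\sum_h\big(a_1\hat M^{(h)}+b_1\hat L^{(h)}\big)\Big\}\log N+O_p(1). \tag{4}$$

*(ii) Let $N,M\to\infty$ with $M=O(N)$ and $L$ fixed. Then*
$$F=S+\Big\{Ma_H-a_1\sum_h\hat M^{(h)}\Big\}\log N+\hat I+O_p(M+\log N), \tag{5}$$
*where $\hat I=O(M\log N)$ and $\hat J=O_p(\frac MN\log N)$. If (P) holds or $M=o(N)$, then $\hat J=o_p(\log N)$ and the last two terms of (5) are $o_p(N\log N)$.*

*(iii) Let $N,L\to\infty$ with $L=O(N)$ and $M=O(1)$. Then $F=S+O_p(N)$ and $\hat J=O(1)$.*

*(iv) Let $N,L,M\to\infty$ with $L,M=O(N)$. Then $F=S+O_p(N^2)$ and $\hat J=O(N)$.*

For VB learning, $a_H=H\alpha-\frac12$, $a_1=\alpha-\frac12$, $b_L=L\eta-\frac12$ and $b_1=\eta-\frac12$. The braces in (4) and (5) are thus the coefficients stated in [1].

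### 3.3 Sparsity Thresholds

Write $a_1=\alpha-\kappa$, so that $\kappa=\frac12$ for VB and PBA, and $\kappa=1$ for PBB and MAP. For an exact factorization $U^*=B\Theta^\top$, let $\lambda(B,\Theta)$ be the brace in (4), evaluated with the integer support sizes of the topics in use.

To *split* topic $h$ is to write its column as $pB'+(1-p)B''$, with probability vectors $B',B''$ and $0<p<1$, and to divide its weight in every document in the ratio $p:1-p$. In [1], the solution is declared dense or sparse according to whether a split of a true topic lowers $\lambda$.

Under (P), call $(B,\nu)$ *admissible* if $B$ is an $L\times L$ topic matrix and $B\theta\sim\mu$ for $\theta\sim\nu$, where $\nu$ is a law on probability vectors. Let $k(\mu)$ be the infimum, over admissible pairs, of the expected number of nonzero entries of $\theta$. If $H^*\le L$ fixed topics generate $\mu$, then $k(\mu)\le H^*$.

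The following theorem is proved in Appendix D.

**Theorem 2.** *(i) In the limit of Theorem 1(i), let $U^*=B^*\Theta^{*\top}$ have $H^*<H$ topics, where topic $h$ has $M^{*(h)}\ge1$ documents and $L^{*(h)}\ge2$ words. Some split lowers $\lambda$ if and only if $\alpha$ exceeds*
$$\alpha_{\rm split}=\kappa+\min_h\frac{b_L-\max(b_1,0)L^{*(h)}}{M^{*(h)}}. \tag{6}$$
*This threshold satisfies Table 1.*

*(ii) In the limit of Theorem 1(i), suppose that $a_1,b_1\ge0$ and that $U^*$ has a strictly positive factorization with $H^*=\operatorname{rank}U^*$ topics. Put $\alpha_c=\kappa+(b_L-Lb_1)/M$. Then, in probability, $\hat H\to H^*$ if $\alpha<\alpha_c$, and $\hat H\to H$ if $\alpha>\alpha_c$.*

*(iii) In the limit of Theorem 1(ii), assume (P). The mean number of topics per document, $\hat k=M^{-1}\sum_h\hat M^{(h)}$, tends in probability to $H$ if $\alpha>\kappa$. For VB and PBA, it tends to $k(\mu)$ if $\alpha<\frac12$.*

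**Table 1.** The splitting threshold. $M_{\min}$ and $M_{\max}$ are the extreme values of $M^{*(h)}$.

| Method | Range of $\eta$ | $\alpha_{\rm split}$ |
|---|---|---|
| VB, PBB | $\eta\le\frac1{2L}$ | $\kappa-\frac{1/2-L\eta}{M_{\min}}$ |
| VB, PBB | $\frac1{2L}<\eta\le\frac12$ | $\kappa+\frac{L\eta-1/2}{M_{\max}}$ |
| VB, PBB | $\eta>\frac12$ | between $\kappa+\frac{L-1}{2M_{\max}}$ and $\kappa+\frac{L\eta-1/2}{M_{\min}}$ |
| PBA, MAP | $\eta\ge1$ | between $\kappa$ and $\kappa+\frac{L(\eta-1)}{M_{\min}}$ |

These are the thresholds of [1], once the restriction $\alpha\ge1$ for PBB is taken into account.

### 3.4 Discussion

Our statements differ from those of [1] in five ways.

1. **Growing vocabulary.** In limits (iii) and (iv), [1] gives the leading terms $HL\eta\log N$ and $H(M\alpha+L\eta)\log N$, with errors $o_p(N\log N)$ and $o_p(N^2\log N)$. By Theorem 1, these formulas hold exactly when $L/N\to0$ and $LM/N^2\to0$, respectively, that is, when the error swallows the leading term. The discrepancy arises in Appendix B of [1]. There the Dirichlet normalizers, of size about $MH\alpha\log H+HL\eta\log L$, are absorbed into $O_p(H(M+L))$.

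2. **Rate.** The rate $O_p(N^{-1})$ in Eq. (31) of [1] must be $O_p(N^{-1/2})$. Already for $M=1$, the estimate $\hat U$ is a smoothed empirical frequency.

3. **Counts.** With integer counts, (4) can fail because a marginal of order $\sqrt N$ can lower the free energy (Appendix E.1).

4. **Many documents.** Without a condition such as (P), the claim $\hat J=o_p(\log N)$ can fail, and $\hat I$ can be of order $N\log N$ (Appendix E.2).

5. **Sparsity.** Table 1 is a local test. The global minimizer can use every topic even though no split of a true topic lowers $\lambda$ (Appendix E.3). Our claims about the sparsity of the global minimizer are Theorem 2(ii) and (iii).

## 4 Conclusion

Written in terms of expected counts, the LDA free energy is an empirical entropy plus a conditional mutual information plus a penalty. This form gives short proofs of the corrected expansions. It also locates the comparison made in [1] in a single constant: under (P), the mean number of topics per document tends to its maximum once $\alpha>\frac12$ for VB learning, whereas the corresponding value for MAP learning is $1$.

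## A Proof of Lemma 1

For $y\in[0,\infty)^d$ with sum $Y$, define
$$r_s(y)=\sum_jy_j\log\frac{y_j}Y-\log\int\prod_j\theta_j^{y_j}\,\mathrm{Dir}(\theta\mid s)\,d\theta .$$
For a point-estimated factor, replace the integral by the maximum of the integrand.

By the Gibbs variational principle, $F(x)$ is $\sum x_{lmh}\log(x_{lmh}/n_{lm})$ minus the logarithms of these integrals, one for each row of $\Theta$ and each column of $B$. Collecting the logarithms gives the exact identity
$$F(x)=S_0+I(x)+\sum_m r_\alpha\big((x_{\cdot mh})_h\big)+\sum_h r_\eta\big((x_{l\cdot h})_l\big). \tag{7}$$

For an integrated factor, the Dirichlet integral gives $r_s(y)=g_{ds}(Y)-\sum_jg_s(y_j)$, where
$$g_s(t)=\log\frac{\Gamma(s+t)}{\Gamma(s)}-t\log t+t=\big(s-\tfrac12\big)\log(1+t)+O_s(1). \tag{8}$$
The estimate is uniform in $t\ge0$, by Stirling's formula and continuity.

For a point-estimated factor, the maximum is attained at $\theta_j\propto y_j+s-1$. Up to a constant, $r_s(y)=\tilde g_{d(s-1)}(Y)-\sum_j\tilde g_{s-1}(y_j)$, where
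$$\tilde g_u(t)=(t+u)\log(t+u)-t\log t=u\log(1+t)+O_u(1).$$
Substituting these estimates into (7), with $\log(1+N_m)=\log N+O(1)$, proves (2).

For the last assertion, $(\log\Gamma)'\le\log$ gives $g_{ds}(Y)\le Y\log(1+ds/Y)+Y\le ds+Y$. Also, (8) gives $-g_s(t)\le t+O_s(1)$. Hence $r_s(y)\le C_s(Y+d)$ for every $d$. The two sums in (7) are therefore at most a constant times $MN+H(L+M)\le MN+2ML$. $\square$

## B Proof of Lemma 2

Let $D(x\|y)=\sum(x\log(x/y)-x+y)$, a sum of nonnegative terms. Call an array a *product* if it has the form $\beta_{lh}\theta_{mh}$ with nonnegative factors. The product $\bar x_{lmh}=x_{l\cdot h}x_{\cdot mh}/x_{\cdot\cdot h}$ has the same $(l,h)$- and $(m,h)$-marginals as $x$. For any product $y$, the logarithm of $\bar x/y$ is a function of $(l,h)$ plus a function of $(m,h)$. Therefore $D(x\|y)=D(x\|\bar x)+D(\bar x\|y)$, and
$$I(x)=D(x\|\bar x)=\min_{y\text{ product}}D(x\|y)\ge0. \tag{9}$$

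**(a)** Put $U=B\Theta^\top$ and take $y_{lmh}=N_mB_{lh}\Theta_{mh}$ in (9). Then $D(x\|y)=\sum n_{lm}\log\frac{n_{lm}}{N_mU_{lm}}\le\chi^2(U)$.

**(b)** Take $x=\hat x$ and put $\bar U_{lm}=\bar x_{lm\cdot}/N_m$. The log-sum and Pinsker inequalities give
$$\hat I\ge\frac12\sum_{l,m}N_m\Big(\frac{n_{lm}}{N_m}-\bar U_{lm}\Big)^2.$$
Moreover, $\sum_{l,m} N_m(n_{lm}/N_m-U^*_{lm})^2\le\chi^2$. Finally, (1) gives
$$\Big|\hat\Theta_{mh}-\frac{x_{\cdot mh}}{N_m}\Big|\le\frac{H\sigma}N,\qquad \frac{x_{\cdot mh}}{N_m}\Big|\hat B_{lh}-\frac{x_{l\cdot h}}{x_{\cdot\cdot h}}\Big|\le\frac{L\tau}N,$$
where the second bound is needed only when $x_{\cdot\cdot h}>0$. Thus $\hat U_{lm}-\bar U_{lm}=O(1/N)$, and the triangle inequality gives (b).

**(c)** For scalars $x>0$ and $y=ux$,
$$D(\rho x\|y)-2D(x\|y)=x\{\rho\log\rho+(2-\rho)\log u+2-\rho-u\}.$$
The right side is largest at $u=2-\rho$. There it is at most $2x(\rho-1)^2$, by $\log t\le t-1$. The same bound is immediate when $x=0$. Apply it entrywise with $y=\bar x$, multiply by $v_m$, and sum. Since $v_m\bar x_{lmh}$ is a product, (9) gives (c). $\square$

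## C Proof of Theorem 1

**The limit $N\to\infty$ with $L$ and $M$ fixed**

By (2), (3) and Lemma 2(b), it suffices to prove that $\hat I=O_p(1)$. Consider the noiseless problem
$$\Phi(t)=\min\{I(y)+P(y):\ y\ge0,\ y_{lm\cdot}=tU^*_{lm}\}.$$
On its feasible set, $|P|=O(\log t)$ and $I\ge0$. Also $I=0$ when each word or each document has its own topic. Hence $\Phi(t)=O(\log t)$.

We use the following fact. *A function of one real variable that is first-order definable from $+,\times,<,\exp$ and real constants is monotone on some half-line $(t_0,\infty)$.* This is Wilkie's o-minimality theorem [10] combined with the monotonicity theorem [11, Chapter 3].

The function $\Phi(8Kt)-\Phi(t)$ is definable, so it is eventually monotone. It cannot tend to $+\infty$, since telescoping would then give $\Phi((8K)^j)/j\to\infty$, contrary to $\Phi(t)=O(\log t)$. Thus
$$\Phi(8Kt)-\Phi(t)\le C\quad\text{for all large }t. \tag{10}$$

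With probability tending to one, $R_{lm}=n_{lm}/(N_mU^*_{lm})$ lies in $[\frac23,\frac32]$ on the support of $U^*$. Off the support, all our arrays vanish. We apply Lemma 2(c) twice. Each time the entries are multiplied by factors in $[\frac1{6K},1]$, so $P$ changes by $O(1)$.

First rescale $\hat x$ with $\rho=1/R$ and $v_m=N/(4N_m)\le\frac14$. The result is feasible for $\Phi(N/4)$, so
$$\Phi(N/4)\le\tfrac12\hat I+P(\hat x)+O(1+\chi^2).$$
Next rescale a minimizer for $\Phi(2KN)$ with $\rho=R$ and $v_m=N_m/(2KN)\le\frac12$. The result is an allocation, so (2) and the minimality of $\hat x$ give
$$\hat I+P(\hat x)\le\Phi(2KN)+O(1+\chi^2).$$
Adding these inequalities and using (10) and (3), we obtain
$$\tfrac12\hat I\le\Phi(2KN)-\Phi(N/4)+O(1+\chi^2)\le O_p(1).$$

**The limit $N,M\to\infty$ with $L$ fixed**

Now $H=L$, and the terms of $P$ containing $b_1$ or $b_L$ total $O(\log N)$. Hence (2) and (3) give (5). Moreover, up to $O(M+\log N)=o(M\log N)$, the allocation $\hat x$ minimizes
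$$G(x)=I(x)-a_1\sum_{m,h}\log(1+x_{\cdot mh}). \tag{11}$$
Comparison with $x^0$ gives $\hat I=O(M\log N)$. Lemma 2(b) gives $\hat J=O_p((\hat I+M)/N)$. It remains to show that $\hat I=o_p(M\log N)$ under (P).

*Case $a_1\ge0$.* Comparison with $x^0$ gives
$$\hat I+a_1\sum_{m,h}\log\frac{1+N_m}{1+\hat x_{\cdot mh}}\le a_1\sum_{l,m}\log\frac{1+N_m}{1+n_{lm}}+o(M\log N).$$
The binomial law satisfies $\mathbb E[(1+N_m)/(1+n_{lm})\mid U^*]\le1/U^*_{lm}$. By Jensen's inequality, each logarithm on the right has mean at most
$$\mathbb E\min\{\log(1/U^*_{lm}),\ \log(1+KN)\},$$
which is $o(\log N)$ by bounded convergence. Both terms on the left are nonnegative. Thus $\hat I=o_p(M\log N)$, and $\hat k\to H$ in probability if $a_1>0$.

*Case $a_1<0$.* Given an admissible pair $(B,\nu)$, we may generate $U^*=B\Theta^\top$ by drawing the rows of $\Theta$ independently from $\nu$. The allocation of $(B,\Theta)$ has $I\le\chi^2=O_p(M)$, and $x_{\cdot mh}=0$ whenever $\Theta_{mh}=0$. Compare $\hat x$ with it in (11), apply the law of large numbers, and take the infimum over admissible pairs. This gives
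$$\frac{\hat I}{M\log N}+|a_1|\hat k\le|a_1|k(\mu)+o_p(1). \tag{12}$$

It now suffices to prove $\hat k\ge k(\mu)-o_p(1)$. By Lemma 2(b), the empirical law of the columns of $\hat U$ tends weakly to $\mu$ in probability. By the subsequence criterion, we may assume that it does so almost surely, and fix such an outcome.

Choose a subsequence along which $\hat k$ tends to its lower limit. By compactness, we may also assume that $\hat B$ and the empirical law of the rows of $\hat\Theta$ converge to a pair $(B,\nu)$. This pair is admissible. By (1), $\hat\Theta_{mh}>\delta$ implies $\hat x_{\cdot mh}\ge\delta N-\alpha$. The portmanteau theorem therefore gives
$$\liminf\hat k\ge\sum_h\nu(\theta_h>\delta)\qquad\text{for every }\delta>0.$$
Letting $\delta\downarrow0$ gives $\liminf\hat k\ge k(\mu)$. With (12), we conclude that $\hat I=o_p(M\log N)$ and that $\hat k\to k(\mu)$ in probability.

**The two limits with $L\to\infty$**

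Since $L=O(N)$ and $S_0\le S$, Lemma 1 gives $F\le F(x^0)\le S+O(MN)$.

Conversely, $F\ge-\log p(w)$, where $p(w)$ is the marginal likelihood. Under the true distribution, $\mathbb E[p(w)e^{S}]\le1$, so Markov's inequality gives $F\ge S-O_p(1)$. Thus $F=S+O_p(MN)$.

Finally, the columns of $\hat U$ and $U^*$ are probability vectors, so $\hat J\le2M/\varepsilon$. This proves (iii) and (iv). $\square$

## D Proof of Theorem 2

**(i)** Suppose that the two parts of topic $h$ share $j$ words. The split changes $\lambda$ by $b_L-a_1M^{*(h)}-b_1j$. Here $0\le j\le L^{*(h)}$, and both ends are attained, by partitioning the words and by copying the topic. Minimizing over $j$ and $h$ gives (6).

The numerator in (6) takes the following values, which give Table 1.

- For integrated $B$ with $\eta\le\frac12$, it equals $L\eta-\frac12$.
- For integrated $B$ with $\eta>\frac12$, it lies in $[\frac{L-1}2,\,L\eta-\frac12]$.
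- For point-estimated $B$, it lies in $[0,\,L(\eta-1)]$.

**(ii)** Put $T=b_L-Lb_1-Ma_1=M(\alpha_c-\alpha)$. Every marginal of topic $h$ is at most $x_{\cdot\cdot h}$, and $a_1,b_1\ge0$, so $P(\hat x)\ge T\hat H\log N$.

Copying topics gives a strictly positive factorization with $j$ topics for each $j$ with $H^*\le j\le H$. By Lemma 2(a), its allocation has $I+P=Tj\log N+O_p(1)$. Hence $T\hat H\le Tj+o_p(1)$.

If $T<0$, take $j=H$ and use $\hat H\le H+o(1)$.

If $T>0$, take $j=H^*$, which gives $\hat H\le H^*+o_p(1)$. If fewer than $H^*$ topics have $\hat x_{\cdot\cdot h}>\delta N$, then $\hat U$ is within $O(\delta+1/N)$ of a matrix of rank less than $H^*$. For small $\delta$, this has probability tending to zero, because $\hat U\to U^*$. Hence $\hat H\ge H^*-o_p(1)$.

**(iii)** Both limits were obtained in Appendix C. $\square$

## E Counterexamples

All three examples concern VB learning with $N_m=N$.

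### E.1 Integer Counts

Let $L=H=3$, $M=9$, $\alpha=\frac14$ and $\eta=\frac23$. Let $B^*$ be invertible with exactly one zero entry. Its columns are the vertices of a triangle. Place three distinct documents in the interior of each side. Then $U^*$ is strictly positive and has rank $3$.

For any exact factorization, $B$ is invertible and
$$\lambda(B,\Theta)=\text{const}+\tfrac14\|\Theta\|_0-\tfrac16\|B\|_0,$$
where $\|\cdot\|_0$ counts nonzero entries. The zeros of a column of $\Theta$ correspond to documents on one side of the triangle of $B$. A line contains at most two documents unless it extends a side of the true triangle. Hence $\|\Theta\|_0\ge18$, with equality only if $B=B^*$ up to order. Since $\frac{19}4-\frac96>\frac{18}4-\frac86$, every exact factorization has $\lambda\ge\lambda^*:=\lambda(B^*,\Theta^*)$.

Now replace the zero of $B^*$ by $N^{-1/2}$ and renormalize. The resulting allocation has $I=O_p(1)$ by Lemma 2(a), and it has one new marginal, of order $\sqrt N$. By (2),
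$$F-S\le\big(\lambda^*-\tfrac1{12}\big)\log N+O_p(1).$$
The nonvanishing entries of $(\hat B,\hat\Theta)$ are those of a limit point, which is an exact factorization by Theorem 1(i). So (4) fails when these entries are counted by integers.

### E.2 Many Documents

Let $L=H=2$, $M=N$, $\alpha=\frac14$ and $\varepsilon=\frac1{100}$. The first word has probability $\frac56$ in $j=\lfloor\frac1{100}\log N\rfloor$ documents. It has probability $\frac13$ in half of the others, up to rounding, and $\frac23$ in the rest.

Use topics with first-word probabilities $\frac13$ and $\frac23$, and assign each document wholly to the nearer one. Each exceptional document contributes at most $6N$ to $\chi^2(B\Theta^\top)$. By Lemma 2(a) and (11),
$$G(\hat x)\le\big(\tfrac14+\tfrac6{100}+o_p(1)\big)N\log N.$$

Suppose that $\hat J<j$. Then a document of each type is fitted within $\varepsilon$. One estimated topic must therefore have first-word probability at least $\frac56-\varepsilon$, and the other at most $\frac13+\varepsilon$. Every fitted document of type $\frac23$ then gives both topics weights bounded away from zero. Thus $\hat k\ge\frac32-o(1)$ and $G(\hat x)\ge(\frac38-o(1))N\log N$, which contradicts the upper bound.

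Hence $\hat J\ge j$ with probability tending to one. Lemma 2(b) then shows that $\hat I$ is of order $N\log N$.

### E.3 The Splitting Test

Let $L\ge3$, let $M\ge4$ be even, and let $\eta=\frac12$. Take two distinct strictly positive topics, each generating half of the documents by itself. Then $\alpha_{\rm split}=\frac12+\frac{L-1}M$.

Moving the two topics slightly apart along their line gives a strictly positive factorization of the same $U^*$. By Theorem 2(ii), $\hat H\to H$ as soon as $\alpha>\frac12+\frac{L-1}{2M}$. Between these two values of $\alpha$, the splitting test declares the solution sparse, but the global minimizer uses every topic.
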